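# A Short Proof of the Regret Bound for Dynamic Assortment Selection with Positioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $N$ products and $K$ display positions must learn both what to show and where to show it. For this problem, Luo, Sun, and Liu (2026) introduced the truncated linear regression upper confidence bound (TLR-UCB) policy and proved an explicit regret bound of order $\tilde O(\sqrt{KNT})$ over $T$ customers. We give a short, self-contained proof of their theorem for the same policy, under the same assumptions, and with no loss in the constants. The main observation is that truncating the $k$th observation costs only a factor $1+1/k$ in an exponential moment, and these factors telescope. As a result, neither a bias–variance decomposition nor the self-normalized inequality for linear bandits is needed. One linear comparison then turns estimation error into regret, which we charge to the customers who buy nothing. The proof also shows that two terms of the exploration bonus can be deleted.

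**Keywords:** dynamic assortment optimization • position effects • regret analysis • elementary proof

## 1. Introduction

In an online store, the sales of a product depend on the products shown with it and on its place on the page. The multinomial logit (MNL) model describes the first effect. The second can be included by multiplying each product's preference parameter by a factor attached to its position. When preferences are unknown, the seller must estimate them from purchases made under displays that earlier purchases helped to select.

Luo et al. (2026) call this problem dynamic assortment selection with positioning (DAP). Their TLR-UCB policy repeats a display until a customer declines to buy. It then truncates the purchase counts and regresses them on the position effects. Their main result, Theorem 1, bounds the regret of this policy by $\tilde O(\sqrt{KNT})$. The proof treats each product as a linear bandit with geometric responses and splits the estimation error into variance and bias. It controls the variance by the self-normalized inequality of Abbasi-Yadkori et al. (2011), and it passes to revenues through a dominance lemma for preference matrices.

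We prove the same theorem using only convexity, conditional expectation, and the inequalities of Markov and Cauchy–Schwarz. The argument has three steps.

1. **Concentration without centering.** The $k$th residual of a product satisfies Hoeffding's exponential bound up to a factor $1+1/k$ (Lemma 1). The first $n$ factors multiply to $n+1$. Hence one use of Markov's inequality handles the noise, the truncation bias, and the adaptive positions together (Proposition 1).

2. **A linear comparison of revenues.** Measured against the true optimal revenue, the value of a display is governed by a linear function of the preferences. This bounds the regret of a period by its no-purchase probability times the estimation error (Lemma 2).

3. **Charging regret to no-purchase periods.** In expectation, that probability can be replaced by the indicator of a no-purchase. Each epoch contains exactly one no-purchase, so a deterministic count finishes the proof. Epoch lengths never enter.

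### 1.1. Related Work

Two lines of work bear on the proof: regret analysis under the MNL model, and concentration for adaptive regression.

**1.1.1. Regret Analysis Under the MNL Model.** Epoch-based offering and the geometric law of the purchase counts are due to Agrawal et al. (2019). Our Lemma 2 merges their monotonicity and Lipschitz steps by means of the classical linearization of a ratio (Dinkelbach 1967, Rusmevichientong et al. 2010). Our third step is a per-period form of their cancellation between the MNL denominator and the expected epoch length. The round-based policies of Saha and Gaillard (2024) and Chen et al. (2026) use a related count, namely the periods in which a given product or the outside option is chosen.

With known position effects and preferences at most one, other policies attain the better rate $\tilde O(\sqrt{NT})$. Grant and Leslie (2020) obtain it for unit revenues, from a Bernstein inequality based on the cumulants of the geometric law. They also note that treating product–position pairs as products gives $\tilde O(\sqrt{KNT})$ through the theory of Agrawal et al. (2019). Chen et al. (2026) allow general revenues and analyze a clipped maximum likelihood estimator through its score and curvature. These results concern different estimators and do not bound the regret of TLR-UCB. For that bound, the only earlier proof we know is the original one.

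**1.1.2. Concentration for Adaptive Regression.** The convexity inequality in Lemma 1 goes back to Hoeffding (1963) and Azuma (1967). Bounding the ratio of a martingale to its variance process with one fixed exponential parameter is an idea of de la Peña (1999); see Bercu and Touati (2008) for applications to least squares. Truncated regression is used by Medina and Yang (2016) and Luo et al. (2026), who widen the confidence region to cover the bias. We instead absorb the bias into the failure probability.

## 2. Problem Formulation

Write $[n]=\{1,\dots,n\}$. Product $i\in[N]$ has a known revenue $r_i$ and an unknown preference $v_i$. Position $j\in[K]$ has a known effect $\theta_j$, and $\theta_{\min},\theta_{\max}$ are the smallest and largest effects. A decision $a=(S,\sigma)$ consists of a set $S\subseteq[N]$ and an injection $\sigma:S\to[K]$.

In period $t$, the seller picks $a_t=(S_t,\sigma_t)$ and observes a choice $c_t$. Given the past and $a_t=(S,\sigma)=a$, the customer buys nothing ($c_t=0$) with probability
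$$p(a)=\frac1{1+\sum_{i\in S}\theta_{\sigma(i)}v_i},$$
and buys $i\in S$ with probability $\theta_{\sigma(i)}v_i\,p(a)$. For a nonnegative vector $\boldsymbol w$, let
$$R(a,\boldsymbol w)=\frac{\sum_{i\in S}r_i\theta_{\sigma(i)}w_i}{1+\sum_{i\in S}\theta_{\sigma(i)}w_i}.$$
With $R^*=\max_aR(a,\boldsymbol v)$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(R^*-R(a_t,\boldsymbol v)\big).$$

## 3. The TLR-UCB Policy

We restate Algorithms 1 and 2 of Luo et al. (2026). The inputs are the horizon $T$, a regularization parameter $\lambda>0$, and an upper bound $\nu_0$ on the preferences.

### 3.1. Algorithm Outline

Time is divided into epochs. Within an epoch, one decision is repeated up to and including the first no-purchase. Let $n_i(\ell)$ be the number of epochs among the first $\ell$ that offer product $i$.

- **Initialization epochs.** The first $\lceil N/K\rceil$ epochs cycle through the products, so that each is offered at least once.
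- **Later epochs.** Epoch $\ell$ uses a maximizer of $R(\cdot,\boldsymbol u)$, where $u_i=u_{i,n_i(\ell-1)}$ is the upper confidence bound (UCB) defined next. Ties are broken arbitrarily.

### 3.2. UCB Construction

Put
$$\kappa=\log(1+1/\nu_0),\qquad \alpha_k=\frac{\log k}{\kappa},\qquad \alpha=\alpha_T.$$
In the $k$th epoch that offers product $i$, let $x_{i,k}$ be the effect of its position and $y_{i,k}$ its number of purchases. The truncated count is $z_{i,k}=\min\{y_{i,k},\alpha_k\}$. After $n$ such epochs, the estimate and the UCB are
$$\bar v_{i,n}=\frac{\sum_{k\le n}x_{i,k}z_{i,k}}{\lambda+\sum_{k\le n}x_{i,k}^2},\qquad u_{i,n}=\bar v_{i,n}+\frac{\beta_n}{\theta_{\min}\sqrt n},$$
where
$$\beta_n=2\alpha\sqrt{2\log(NT)+\log\Big(1+\frac{n\theta_{\max}^2}{\lambda}\Big)}+\frac{(\nu_0+1)\pi}{\sqrt6}+\sqrt\lambda\,\nu_0.$$

## 4. Theory

We state the theorem, followed by the three facts behind it. Appendix A contains all proofs.

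### 4.1. Regret Upper Bound

The assumptions are those of Luo et al. (2026).

**Assumption 1.** *Every revenue $r_i$ lies in $[0,1]$.*

**Assumption 2.** *Every preference $v_i$ lies in $(0,\nu_0]$, where $\nu_0$ is known.*

**Assumption 3.** *Every position effect $\theta_j$ lies in $(0,1]$.*

**Theorem 1.** *Under Assumptions 1–3, TLR-UCB satisfies*
$$\mathrm{Reg}(T)\le\frac{4\theta_{\max}}{\theta_{\min}}\,\beta_T\sqrt{KNT}+(\nu_0+1)(N+K).\tag{1}$$
*In particular, if $NT\ge2$, then*
$$\mathrm{Reg}(T)\le\frac{4\theta_{\max}}{\theta_{\min}}\left(\frac{6\log^2\big((N+\frac1\lambda)T\big)}{\log(1+\frac1{\nu_0})}+\frac{(\nu_0+1)\pi}{\sqrt6}+\sqrt\lambda\,\nu_0\right)\sqrt{KNT}+(\nu_0+1)(N+2K).\tag{2}$$

Inequality (2) is Theorem 1 of Luo et al. (2026). The proof rests on two properties.

- **Valid UCBs.** With high probability, every estimate is within its bonus of the true preference (Section 4.1.1).
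- **One-period regret.** When the UCBs are valid, the regret of a period is at most its no-purchase probability times the total error of the displayed UCBs (Section 4.1.2).

For the analysis, we let the policy continue past period $T$ with unchanged inputs until $T$ epochs are complete. This does not affect $\mathrm{Reg}(T)$. Each epoch ends almost surely, because $p(a)\ge1/(1+K\nu_0)$.

**4.1.1. Valid UCBs.** We work directly with the residuals
$$\xi_{i,k}=z_{i,k}-x_{i,k}v_i.$$
Truncation gives them a nonzero mean. The next lemma bounds the cost of leaving that mean in place.

**Lemma 1.** *Let $T\ge3$. Condition on the history at the start of an epoch, including its decision. If this epoch is the $k$th to offer product $i$, with $k\le T$, then for every real $h$,*
$$\mathbb E\,e^{h\xi_{i,k}}\le\Big(1+\frac1k\Big)e^{h^2\alpha^2/2}.$$

Since $\prod_{k\le n}(1+1/k)=n+1$, the bias multiplies a tail bound by at most $T$ when $n<T$. The bonus is large enough to absorb this factor.

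**Proposition 1.** *Let $T\ge3$ and $\gamma=\alpha\sqrt{8\log(NT)}+\sqrt\lambda\,\nu_0$. With probability at least $1-1/T$,*
$$|\bar v_{i,n}-v_i|\le\frac{\gamma}{\theta_{\min}\sqrt n}\qquad\text{for all } i\in[N]\text{ and }1\le n\le n_i(T-1).\tag{3}$$

**4.1.2. One-Period Regret.** The second property is deterministic.

**Lemma 2.** *If $\boldsymbol u\ge\boldsymbol v$ entrywise and $a=(S,\sigma)$ maximizes $R(\cdot,\boldsymbol u)$, then*
$$R^*-R(a,\boldsymbol v)\le p(a)\,\theta_{\max}\sum_{i\in S}(u_i-v_i).$$

The factor $p(a)$ lets us pay for the estimation error once per epoch instead of once per period.

### 4.2. Comparison and Consequences

**Remark 1 (Difference from the Proof in Luo et al. (2026)).** The table lists the ingredients described in Sections 3.2 and 4.1 of that article. The comparison is with that account; we have not consulted its online appendix.

| Original ingredient | Treatment here |
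|---|---|
| Geometric law of the counts (their Lemma 2) | Kept, and proved within Lemma 1 |
| A filtration of stopped $\sigma$-fields for each product | Not needed |
| Variance and bias decomposition (their Proposition 1) | Replaced by the factor $1+1/k$ |
| Self-normalized inequality of Abbasi-Yadkori et al. (2011) | Replaced by Markov's inequality |
| Matrix dominance (their Lemma 3), followed by a bound on $R(a,\boldsymbol u)-R(a,\boldsymbol v)$ | Both replaced by Lemma 2 |

Their Proposition 1 holds in every dimension, and their Lemma 3 holds for general matrices. The regret theorem needs neither generalization, and we do not reprove them.

**Remark 2 (A Smaller Bonus).** The proof of (1) uses only that $\gamma\le\beta_n\le\beta_T$ for $n\le T$. One may therefore delete both $\log(1+n\theta_{\max}^2/\lambda)$ and $(\nu_0+1)\pi/\sqrt6$ from the bonus. The resulting policy has $\beta_n=\gamma$ and satisfies (1) with $\gamma$ in place of $\beta_T$.

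## Appendix A. Proofs

### A.1. Proof of Lemma 1

Drop the subscripts from $x,y,z,\xi,v$. Among the customers of the epoch who choose $0$ or $i$, each chooses $i$ with probability
$$q=\frac{xv}{1+xv}\le\frac{\nu_0}{1+\nu_0}=e^{-\kappa},$$
independently of earlier choices. Hence $\mathbb P(y\ge m)=q^m$ for integers $m\ge0$. It follows that $\mathbb Ey=xv$, and that $\mathbb P(y>s)=q^{\lfloor s\rfloor+1}\le e^{-\kappa s}$ for real $s\ge0$.

Because $T\ge3$, we have $\nu_0\le1/\kappa\le\alpha$. Thus $z$ and $xv$ both lie in $[0,\alpha]$, so $|\xi|\le\alpha$. Moreover,
$$|\mathbb E\xi|=\mathbb E(y-z)=\int_{\alpha_k}^\infty\mathbb P(y>s)\,ds\le\frac{e^{-\kappa\alpha_k}}{\kappa}=\frac1{\kappa k}\le\frac\alpha k.$$
Convexity on $[-\alpha,\alpha]$ gives $e^{h\xi}\le\cosh(h\alpha)+(\xi/\alpha)\sinh(h\alpha)$. Take expectations and use $|\sinh s|\le\cosh s\le e^{s^2/2}$. ∎

### A.2. Proof of Proposition 1

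Fix $i\in[N]$ and $n\in[T-1]$, and set
$$D_m=\sum_{k\le m}x_{i,k}\xi_{i,k},\qquad A_m=\sum_{k\le m}x_{i,k}^2,\qquad \varepsilon=\frac{\alpha\sqrt{8\log(NT)}}{\theta_{\min}\sqrt n}.$$
Fix a sign, let $h=\pm\varepsilon/\alpha^2$, and define
$$M_\ell=\frac1{m+1}\exp\Big(hD_m-\frac{h^2\alpha^2}2A_m\Big),\qquad\text{where } m=\min\{n,n_i(\ell)\}.$$
If epoch $\ell$ is the $k$th to offer $i$ and $k\le n$, then
$$\frac{M_\ell}{M_{\ell-1}}=\frac k{k+1}\exp\Big(hx_{i,k}\xi_{i,k}-\frac{(hx_{i,k})^2\alpha^2}2\Big).$$
Otherwise $M_\ell=M_{\ell-1}$. Which case occurs is known at the start of the epoch, as are $k$ and $x_{i,k}$. By Lemma 1 with $hx_{i,k}$ in place of $h$, the ratio has conditional mean at most one. Hence $\mathbb EM_{T-1}\le M_0=1$.

Suppose that $n_i(T-1)\ge n$ and $\pm D_n>\varepsilon A_n$, with the sign chosen above. Since $A_n\ge n\theta_{\min}^2$,
$$M_{T-1}\ge\frac1{n+1}\exp\Big(\frac{\varepsilon^2A_n}{2\alpha^2}\Big)\ge\frac{(NT)^4}T.$$
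By Markov's inequality, this event has probability at most $T/(NT)^4$. There are at most $2NT$ choices of $i$, $n$, and the sign, so the union of these events has probability at most $2/T^2\le1/T$.

Outside the union, $|D_n|\le\varepsilon A_n$ whenever $n\le n_i(T-1)$. Using $\lambda+A_n\ge\sqrt{\lambda A_n}$, we conclude that
$$|\bar v_{i,n}-v_i|=\frac{|D_n-\lambda v_i|}{\lambda+A_n}\le\varepsilon+\frac{\sqrt\lambda\,\nu_0}{\sqrt{A_n}}\le\frac\gamma{\theta_{\min}\sqrt n}.\qquad∎$$

### A.3. Proof of Lemma 2

For a decision $b=(S',\sigma')$, let $F(b,\boldsymbol w)=\sum_{i\in S'}\theta_{\sigma'(i)}w_i(r_i-R^*)$. Clearing the denominator of $R$ gives
$$\Big(1+\sum_{i\in S'}\theta_{\sigma'(i)}w_i\Big)\big(R(b,\boldsymbol w)-R^*\big)=F(b,\boldsymbol w)-R^*.\tag{4}$$
Take a decision $a^*$ that is optimal for $\boldsymbol v$, and obtain $b$ by removing its products with $r_i<R^*$. Then
$$F(b,\boldsymbol u)\ge F(b,\boldsymbol v)\ge F(a^*,\boldsymbol v)=R^*.$$
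By (4) and the choice of $a$, we get $R(a,\boldsymbol u)\ge R(b,\boldsymbol u)\ge R^*$, and hence $F(a,\boldsymbol u)\ge R^*$. One more use of (4), together with $r_i-R^*\le1$, yields
$$\frac{R^*-R(a,\boldsymbol v)}{p(a)}=R^*-F(a,\boldsymbol v)\le F(a,\boldsymbol u-\boldsymbol v)\le\theta_{\max}\sum_{i\in S}(u_i-v_i).\qquad∎$$

### A.4. Proof of Theorem 1

The regret of a period is at most one, so (1) is immediate for $T\le2$. Let $T\ge3$, and let $G$ be the event (3). Since $\gamma\le\beta_n\le\beta_T$, on $G$ every UCB used in the first $T$ epochs satisfies
$$0\le u_{i,n}-v_i\le\frac{2\beta_T}{\theta_{\min}\sqrt n}.\tag{5}$$
Put $C=2\beta_T\theta_{\max}/\theta_{\min}$. To a period $t\le T$ lying in epoch $\ell$, assign the charge
$$W_t=\begin{cases}1+K\nu_0,&\ell\le\lceil N/K\rceil,\\[2pt] C\sum_{i\in S_t}n_i(\ell-1)^{-1/2},&\ell>\lceil N/K\rceil.\end{cases}$$
On every sample path,
$$R^*-R(a_t,\boldsymbol v)\le p(a_t)W_t+\mathbf 1_{G^c}.$$
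Indeed, the right side is at least one during initialization or outside $G$. In the remaining case, Lemma 2 and (5) apply.

The charge $W_t$ is determined before customer $t$ chooses, so $\mathbb E[p(a_t)W_t]=\mathbb E[\mathbf 1\{c_t=0\}W_t]$. As $T\,\mathbb P(G^c)\le1$,
$$\mathrm{Reg}(T)\le1+\mathbb E\sum_{t\le T:\ c_t=0}W_t.$$
The periods in this sum lie in distinct epochs among the first $T$. On every path, the sum is therefore at most
$$(1+K\nu_0)\lceil N/K\rceil+C\sum_{i=1}^N\sum_{n=1}^{n_i(T)}\frac1{\sqrt n}.$$
The first term is at most $(\nu_0+1)K\lceil N/K\rceil\le(\nu_0+1)(N+K-1)$. The double sum is at most $2\sum_i\sqrt{n_i(T)}\le2\sqrt{KNT}$, by Cauchy–Schwarz and $\sum_in_i(T)\le KT$. This proves (1).

For (2), let $\Lambda=\log((N+1/\lambda)T)$. The condition $NT\ge2$ gives $3\Lambda\ge1$. Each of $\log T$, $\log(NT)$, and $\log(1+T\theta_{\max}^2/\lambda)$ is at most $\Lambda$. So the first term of $\beta_T$ is at most $2\Lambda\sqrt{3\Lambda}/\kappa\le6\Lambda^2/\kappa$, and (2) follows from (1). ∎

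## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Adv. Neural Inform. Processing Systems* 24:2312–2320.

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.* 67(5):1453–1485.

Azuma K (1967) Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19(3):357–367.

Bercu B, Touati A (2008) Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18(5):1848–1869.

Chen X, Dai S, Lyu J, Zhou Y (2026) Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. Preprint, arXiv:2605.17238.

de la Peña VH (1999) A general class of exponential inequalities for martingales and ratios. *Ann. Probab.* 27(1):537–564.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Sci.* 13(7):492–498.

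Grant JA, Leslie DS (2020) Learning to rank under multinomial logit choice. Preprint, arXiv:2009.03207.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Luo Y, Sun WW, Liu Y (2026) Rate-optimal online learning for dynamic assortment selection with positioning. *Oper. Res.* 74(1):224–242.

Medina AM, Yang S (2016) No-regret algorithms for heavy-tailed linear bandits. *Proc. 33rd Internat. Conf. Machine Learn.*, 1642–1650.

Rusmevichientong P, Shen ZJM, Shmoys DB (2010) Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Oper. Res.* 58(6):1666–1680.

Saha A, Gaillard P (2024) Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. Preprint, arXiv:2402.18917.
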